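# Strong Converse for Private Communication over PPT Channels: Two Random Bits per Private Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much private randomness an encoder needs in order to communicate secretly over the best channel with positive partial transpose (PPT), when the eavesdropper holds the whole environment. If each of $M$ messages is encoded as a mixture of at most $L$ pure states, the fidelity with an ideal secret key is at most $\sqrt L/(\sqrt L+M-1)$. This holds for every finite-dimensional PPT channel, every code and every blocklength, and for all $M$ and $L$ an explicit PPT channel attains it. Thus a private bit costs at least two random bits, with an exponential strong converse. The underlying trace inequality also shows that the one-way distillable key of a PPT state is at most $H(A|B)$, and that the private capacity of a PPT channel is at most half the quantum capacity of its complement. Finally, even with unlimited randomness and two-way public discussion, PPT states and channels yield at most one third of a secret bit per qubit of the smaller system. The constant $1/3$ is optimal when the larger dimension is unrestricted.

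## 1. Introduction

*Randomized encoding* is the standard way to hide a message from the environment of a quantum channel [2, 3]. Shen, Gao and Cheng [1, Section 4] treat the amount of randomness as a resource. For a protocol built from hashing and a random codebook, they give a strong converse bound on the leakage when the rate of the randomness is below the mutual information between sender and eavesdropper. Their statement concerns that protocol only. We ask whether a shortage of randomness can force *every* code to fail, and what the threshold is.

Some hypothesis on the channel is needed, since quantum error correction provides privacy with no randomness at all. The natural class is that of PPT channels. They have zero quantum capacity, yet some of them have positive private capacity [4, 5, 6]. For this class we answer the question exactly.

All systems are finite-dimensional. Alice is connected to Bob by a channel $\mathcal N_{A\to B}$ with isometric extension $U_{A\to BE}$, and Eve receives $E$. The channel is *PPT* if its composition with the transpose map is completely positive.

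**Definition** (Codes with limited randomness). An $(M,L)$ *code* consists of input states $\rho^m_A$ of rank at most $L$, for $m\in[M]$, and a positive operator-valued measure (POVM) $\{\Pi_m\}_{m\in[M]}$ on $B$.

In other words, Alice draws a private variable with $L$ values and sends a pure state determined by it and by $m$. Randomness spent on preparing mixed signal states is counted in $L$. Public randomness, such as a codebook or a hash seed, is free, because our bounds hold for each realization.

For a uniform message $X$, the decoding error and the leakage are
$$
\epsilon:=1-\frac1M\sum_m\operatorname{Tr}[\Pi_m\mathcal N(\rho^m)],\qquad d_1:=\frac12\|\sigma_{XE}-\sigma_X\otimes\sigma_E\|_1,
$$
where $\sigma_{XBE}:=\frac1M\sum_m|m\rangle\langle m|\otimes U\rho^mU^\dagger$. We also use the fidelity $F$ with an ideal key, which combines the two criteria (see Section 2).

Our main result (Theorems 1 and 5) is
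$$
\max_{\mathcal N\ \mathrm{PPT}}\ \max_{(M,L)\text{ codes}}F=\frac{\sqrt L}{\sqrt L+M-1}.\tag{1.1}
$$
The right-hand side involves no dimension. Hence every code for $n$ uses of a PPT channel, with message rate $R$ and randomness rate $r$, satisfies
$$
d_1\ge 1-\epsilon-\mathrm e^{-n(2R-r)/4}.
$$
If $r<2R$, the leakage of any reliable sequence of codes tends to one.

The first application is to entropic bounds (Theorem 7 and Corollary 8). For PPT states $\rho$ and PPT channels $\mathcal N$,
$$
K^{\to}(\rho)\le H(A|B)_\rho,\qquad P(\mathcal N)\le\tfrac12Q(\mathcal N^c).\tag{1.2}
$$
Here $K^\to$ is the key distillable with public communication from Alice to Bob, $P$ and $Q$ are the private and quantum capacities, and $\mathcal N^c$ is the channel to Eve.

The second application allows unlimited randomness and two-way public discussion. For PPT states and channels, the corresponding key rates satisfy (Theorem 9 and Corollary 10)
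$$
K^{\leftrightarrow}(\rho)\le\tfrac13\min\{H(A)_\rho,H(B)_\rho\},\qquad P^{\leftrightarrow}(\mathcal N)\le\tfrac13\log\min\{d_A,d_B\},\tag{1.3}
$$
with exponential strong converses. Informally, Alice's system needs room for each secret bit and for the two random bits that protect it. One family of examples, in which $d_B$ is much larger than $d_A$, shows that no constant in (1.2) or (1.3) can be lowered.

Section 2 fixes notation and Section 3 proves (1.1). Sections 4 and 5 contain the applications, and Section 6 concludes. Three proofs are placed in Appendix A.

### 1.1. Comparison with earlier results

Wiretap coding with limited randomness was studied for classical channels by Bloch and Kliewer [7]. Cheng, Hirche and Tomamichel [8] found the strong converse exponent of private communication over quantum channels as a regularized formula, with unrestricted randomness. The wiretap converse of [1] motivates our question but is not used. As printed, it needs a restriction on $M$, since $d_1=0$ when $M=1$.

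The closest results concern the distance between PPT states and the private states of [4]. For one key bit and an $L\times L$ shield, Kim and Sanders [9] and Badziąg *et al.* [10] proved lower bounds of order $1/L$. The example of Horodecki *et al.* [5] has trace distance $1/(\sqrt L+1)$. Corollary 6 shows that this example is exactly optimal, and gives the optimum for every key size as a function of Alice's shield dimension.

Das, Bäuml and Horodecki [11] recently proved the fidelity bound $\sqrt k/(\sqrt k+M-1)$, where $k$ is the rank of the *joint* shield state. Their bound holds for the larger class of one-copy undistillable states. It has the same form as (1.1), and our summation step (3.3) is the one they use. The difference is the parameter: $k$ is the rank of Eve's ideal state, which the encoder's randomness does not control. In our optimal codes $k=L^M$. On PPT states, Corollary 6 contains both bounds. Pairwise estimates like (3.2), without the factor $L$, are also used in [12] to prove that certain states have no key.

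For PPT channels, the best earlier dimension bound we know is $P(\mathcal N)\le\frac12\log d_A$. It follows from the inequality $P\le\frac12(\log d_A+Q)$ of Leung, Li, Smith and Smolin [13]. For PPT states, squashed entanglement [14] likewise gives $K^\leftrightarrow\le\frac12I(A:B)\le\frac12H(A)$. The channels of [13] have quantum capacity at most one bit, and they send $\frac12\log d_A$ private bits using one random bit for each. So neither our factor $2$ nor our factor $1/3$ follows from a small quantum capacity. Lastly, (1.2) halves the bound that $P(\mathcal N)\le Q(\mathcal N)+Q(\mathcal N^c)$ [15] gives for PPT channels.

## 2. Notation and Information Quantities

Logarithms are natural, $[M]:=\{1,\dots,M\}$ and $d_A:=\dim A$. We write $H$ and $I$ for von Neumann entropy and mutual information, and $H_\alpha(A)_\rho:=\frac1{1-\alpha}\log\operatorname{Tr}\rho_A^\alpha$. An expression such as $\{\omega\le\lambda\}$ denotes a spectral projection.

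The superscript $\Gamma$ denotes transposition of Alice's factor, and a state is PPT if $\rho^\Gamma\ge0$. This property is symmetric in the two parties. It is preserved by tensor products, by conjugation with product operators, and by sending part of Alice's system to Bob through a PPT channel. A channel is PPT exactly when its Choi state is.

For positive operators let $f(\omega,\tau):=\|\sqrt\omega\sqrt\tau\|_1$. By Uhlmann's theorem, this is the largest overlap of their purifications. Hölder's inequality and subadditivity of $\operatorname{Tr}\sqrt{\,\cdot\,}$ give
$$
f(\omega,\tau)\le\sqrt{\operatorname{Tr}\omega\operatorname{Tr}\tau},\qquad f(\omega+\omega',\tau)\le f(\omega,\tau)+f(\omega',\tau).\tag{2.1}
$$
For a state $\tau$ we also have
$$
\Big(\sum_mf(\omega_m,\tau)\Big)^2\le\sum_{m,m'}f(\omega_m,\omega_{m'}).\tag{2.2}
$$
Indeed, fix a purification $\xi$ of $\tau$ and choose purifications $\phi_m$ of $\omega_m$ with $\langle\xi|\phi_m\rangle=f(\omega_m,\tau)$. Then $\|\sum_m\phi_m\|^2$ lies between the two sides.

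A code or key agreement protocol ends in a state
$$
\omega_{X\hat XE}=\sum_{m,m'}|m,m'\rangle\langle m,m'|\otimes\omega_E^{m,m'},
$$
where $\hat X$ is Bob's output. Let $\kappa:=\frac1M\sum_m|m,m\rangle\langle m,m|$. As in [8, 16], the *key fidelity* is
$$
F:=\max_\tau f(\omega,\kappa\otimes\tau_E)^2=\frac1M\max_\tau\Big(\sum_mf(\omega_E^{m,m},\tau_E)\Big)^2,\tag{2.3}
$$
where $\tau$ ranges over states. Put $\Delta:=\min_\tau\frac12\|\omega-\kappa\otimes\tau_E\|_1$. The Fuchs–van de Graaf inequality gives $\Delta\ge1-\sqrt F$. For a code, overwriting $\hat X$ with a copy of $X$ moves $\omega$ by trace distance $\epsilon$, so
$$
\epsilon+d_1\ge\Delta\ge1-\sqrt F.\tag{2.4}
$$

The quantities $P$, $P^\leftrightarrow$, $K^\to$ and $K^\leftrightarrow$ are the suprema of the rates achievable with $\Delta\to0$. Eve holds the channel environments or a purification of the shared states, together with all public messages. We use the coding theorems [2, 3, 17]
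$$
\begin{aligned}
P(\mathcal N)&=\sup_n\tfrac1n\sup\big[I(X:B^n)-I(X:E^n)\big],\\
Q(\mathcal N)&=\sup_n\tfrac1n\sup\big[H(B^n)-H(E^n)\big],\\
K^\to(\rho)&=\sup_n\tfrac1n\sup\big[I(X:B^n|T)-I(X:E^n|T)\big].
\end{aligned}\tag{2.5}
$$
The inner suprema range over input ensembles, input states, and POVMs on $A^n$ with outcome $(X,T)$, respectively.

## 3. Strong Converse for Limited Randomness

**Theorem 1** (One-shot strong converse). *Every $(M,L)$ code for a PPT channel satisfies*
$$
F\le\frac{\sqrt L}{\sqrt L+M-1}.
$$

For $M\ge2$ and $\eta\in(0,1)$, fidelity $1-\eta$ therefore requires
$$
\log L\ge2\log(M-1)+2\log\frac{1-\eta}\eta.
$$
The bound of Theorem 1 is at most $\sqrt L/M$, and tensor powers of PPT channels are PPT. Together with (2.4), this gives the following.

**Corollary 2** (Exponential strong converse at every blocklength). *Let $\mathcal N$ be PPT. Every $(M,L)$ code for $\mathcal N^{\otimes n}$ with $M\ge\mathrm e^{nR}$ and $L\le\mathrm e^{nr}$ satisfies*
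$$
F\le\mathrm e^{-n(R-r/2)},\qquad\epsilon+d_1\ge1-\mathrm e^{-n(2R-r)/4}.
$$

All our converse bounds rest on the next inequality, which is proved in Appendix A.1. Note that the indices on its right-hand side are crossed.

**Lemma 3** (A trace inequality for PPT states). *Let $\rho_{AB}$ be PPT. For all operators $Y_1,Y_2:A\to S$ and $Z_1,Z_2:B\to B'$, and every operator $V$ on $SB'$,*
$$
\Big|\operatorname{Tr}\big[(Y_1\otimes Z_1)\rho(Y_2\otimes Z_2)^\dagger V\big]\Big|^2\le\big\|\operatorname{Tr}_S[VV^\dagger]\big\|_\infty\operatorname{Tr}\big[\rho(Y_1^\dagger Y_1\otimes Z_2^\dagger Z_2)\big]\operatorname{Tr}\big[\rho(Y_2^\dagger Y_2\otimes Z_1^\dagger Z_1)\big].
$$

We apply it in a form that will be needed again in Section 5.

**Lemma 4** (Measurements of bounded rank). *Let $\psi_{ABE}$ purify a PPT state $\rho_{AB}$, and let $L\ge1$ be real. For $m\in[M]$, let $\Lambda_m\ge0$ act on $A$ and $\Pi_m\ge0$ on $B$, with $\sum_m\Lambda_m\le\mathbb 1$, $\sum_m\Pi_m\le\mathbb 1$ and $\operatorname{rank}\Lambda_m\le L$. Put $\omega_m:=\operatorname{Tr}_{AB}[(\Lambda_m\otimes\Pi_m)\psi]$. Then, for every state $\tau_E$,*
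$$
t:=\frac1M\Big(\sum_mf(\omega_m,\tau)\Big)^2\le\frac{\sqrt L}{\sqrt L+M-1}.\tag{3.1}
$$

*Proof.* Let $p_{mm'}:=\operatorname{Tr}[\rho(\Lambda_m\otimes\Pi_{m'})]$ and $p:=\sum_mp_{mm}$. By (2.1) and the Cauchy–Schwarz inequality, $t\le p$.

Factor $\Lambda_m=Y_m^\dagger Y_m$ with $Y_m:A\to S$ and $d_S=\lfloor L\rfloor$, and let $Z_m:=\sqrt{\Pi_m}$. The vector $\phi_m:=(Y_m\otimes Z_m)|\psi\rangle$ purifies $\omega_m$. Hence $f(\omega_m,\omega_{m'})=|\langle\phi_{m'}|V|\phi_m\rangle|$ for some unitary $V$ on $SB$. Since $\operatorname{Tr}_S[VV^\dagger]=d_S\mathbb 1$, Lemma 3 yields
$$
f(\omega_m,\omega_{m'})\le\sqrt{L\,p_{mm'}p_{m'm}}\le\tfrac12\sqrt L\,(p_{mm'}+p_{m'm}).\tag{3.2}
$$
Use this for the off-diagonal terms of (2.2). The diagonal terms sum to $p$, so
$$
Mt\le p+\sqrt L\,(1-p)\le t+\sqrt L\,(1-t),\tag{3.3}
$$
where the last step uses $t\le p$ and $L\ge1$. Solving for $t$ gives (3.1). ∎

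*Proof of Theorem 1.* Purify each $\rho^m_A$ to $\psi^m_{SA}$ with $d_S=L$. Send the $A$ part of $M^{-1/2}\sum_m|m\rangle_X|\psi^m\rangle_{SA}$ through $U$. The result is pure, and its marginal on $XS:B$ is PPT. Measuring $\Lambda_m=|m\rangle\langle m|\otimes\mathbb 1_S$ on Alice's side and the decoder on Bob's side reproduces the final state of the code. Each $\Lambda_m$ has rank $L$, so Lemma 4 and (2.3) apply. ∎

To attain the bound, we extend the Fourier-matrix construction of [5] from two messages to $M$ messages. The phases below place a Fourier matrix between every pair of messages at once.

**Construction 1.** Let $M\ge2$ and $L\ge1$ be integers, and let $\zeta:=\mathrm e^{2\pi\mathrm i/L}$. Take
$$
A=\mathbb C^M\otimes\mathbb C^L,\qquad B=\mathbb C^M\otimes(\mathbb C^L)^{\otimes(M-1)}.
$$
For $z\in\mathbb Z_L^M$, let $z_{-m}$ be $z$ with its $m$th entry deleted, and let $q_m(z):=z_m\sum_{i<m}z_i$. Define
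$$
G_z:=\sum_m\zeta^{q_m(z)}|m,z_{-m}\rangle\langle m,z_m|,\qquad C_{j,k,z}:=|k,z_{-k}\rangle\langle j,z_j|\quad(j\ne k),
$$
and
$$
\mathcal N_{M,L}(\rho):=\frac{\sqrt L\sum_zG_z\rho G_z^\dagger+\sum_{j\ne k}\sum_zC_{j,k,z}\,\rho\,C_{j,k,z}^\dagger}{L^{M-1}(\sqrt L+M-1)}.
$$
The code is $\rho^m:=|m\rangle\langle m|\otimes\mathbb 1/L$, with decoder $\Pi_m:=|m\rangle\langle m|\otimes\mathbb 1$.

**Theorem 5** (Optimality). *The map $\mathcal N_{M,L}$ is a PPT channel, and the above $(M,L)$ code has*
$$
F=1-\epsilon=\frac{\sqrt L}{\sqrt L+M-1}.
$$
*Moreover,*
$$
I(X:B)_\sigma\ge(1-\epsilon)\log M-\log2,\qquad I(X:E)_\sigma\le\epsilon\log M,\qquad Q(\mathcal N_{M,L}^c)\le\log(L+M-1).
$$

The proof is in Appendix A.2.

Write $\mathcal N_M$ for the channel with $L=\lceil M\log M\rceil^2$, and $\rho_M$ for its Choi state. Measuring Alice's first register in a purification of $\rho_M$ produces the same state $\sigma_{XBE}$ as the code. Since $\epsilon\log M\le1$, Theorem 5 and (2.5) give
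$$
\min\{P(\mathcal N_M),K^\to(\rho_M)\}\ge I(X:B)_\sigma-I(X:E)_\sigma\ge\log M-3,\tag{3.4}
$$
while $\log L=2\log M+O(\log\log M)$.

*Remark 3.1.* The factor $2$ is also optimal for memoryless coding with vanishing error and leakage. Apply the wiretap codes of [2, 3] to $\mathcal N_M$ with the signal states $\rho^m$. They achieve $R=\log M-4$ with a dummy index of rate slightly above $I(X:E)_\sigma\le1$. The total randomness rate is then at most $r=\log L+2$, and $r/R\to2$ as $M\to\infty$.

The result can also be stated for private states [4]. These have the form
$$
\gamma=\frac1M\sum_{m,m'}|m,m\rangle\langle m',m'|\otimes U_m\vartheta U_{m'}^\dagger,
$$
where $\vartheta$ is a state and the $U_m$ are unitaries on the *shield* $SB'$. Alice holds $S$ and Bob holds $B'$.

**Corollary 6** (Distance from private states). *Let $\vartheta^0$ be the support projection of $\vartheta$, and put*
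$$
\ell:=\max\Big\{1,\ \max_m\big\|\operatorname{Tr}_S[U_m\vartheta^0U_m^\dagger]\big\|_\infty\Big\}\le\min\{d_S,\operatorname{rank}\vartheta\}.
$$
*Every PPT state $\rho$ satisfies*
$$
\frac12\|\rho-\gamma\|_1\ge\frac{M-1}{\sqrt\ell+M-1}.
$$
*For all $M\ge2$ and $L\ge1$, equality is attained with $\ell=d_S=L$ and $d_{B'}=L^{M-1}$.*

*Proof.* Replacing $\vartheta$ by $\vartheta^0$ in $\gamma$ gives the support projection $\gamma^0$. Let $t:=\operatorname{Tr}[\gamma^0\rho]$, let $p_{mm'}$ be the distribution of the keys in $\rho$, and let $p:=\sum_mp_{mm}$. Then $t\le p$ and
$$
Mt=\sum_{m,m'}\operatorname{Tr}\big[\langle m',m'|\rho|m,m\rangle\,U_m\vartheta^0U_{m'}^\dagger\big].
$$
The diagonal terms are at most $p_{mm}$. By Lemma 3 with $V=U_m\vartheta^0U_{m'}^\dagger$, the others have modulus at most $\sqrt{\ell\,p_{mm'}p_{m'm}}$. So (3.3) holds with $\ell$ in place of $L$, and the trace distance is at least $1-t$.

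For equality, take the Choi state of $\mathcal N_{M,L}$. It equals $(1-\epsilon)\gamma+\epsilon\gamma'$, where $\gamma'$ is supported on unequal keys. Here $\gamma$ is the private state with $\vartheta$ maximally mixed and $U_m|z\rangle=\zeta^{q_m(z)}|z_m\rangle|z_{-m}\rangle$. ∎

## 4. Application: entropic bounds on private rates

Lemma 3 has a counterpart for von Neumann entropies, with no assumption on ranks.

**Theorem 7** (An entropy inequality for PPT states). *Let $\psi_{ABE}$ purify a PPT state $\rho_{AB}$, and let $X$ be the outcome of a finite POVM on $A$. Then*
$$
I(X:B)-I(X:E)\le\tfrac12\big[H(E|X)-H(B|X)\big]\le H(A|B)_\rho.\tag{4.1}
$$

Since $H(A|B)=H(E)-H(B)$, the middle term is the average of the outer two. The two inequalities are therefore equivalent. We prove the second in Appendix A.3.

**Corollary 8** (Bounds on one-way key and private capacity). *For every PPT state $\rho$ and PPT channel $\mathcal N$,*
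$$
K^\to(\rho)\le H(A|B)_\rho,\qquad P(\mathcal N)\le\tfrac12Q(\mathcal N^c).
$$
*Every input ensemble $\{p_x,\rho^x\}$ for $\mathcal N$ satisfies*
$$
I(X:B)-I(X:E)\le\tfrac12\sum_xp_xH(\rho^x).
$$
*None of the three right-hand sides can be multiplied by a constant smaller than one.*

*Proof.* Let $\{\Lambda_{x,t}\}$ be a POVM on $A$, and put $\Lambda_t:=\sum_x\Lambda_{x,t}$. After normalization, $\sqrt{\Lambda_t}|\psi\rangle$ purifies a PPT state. Given $T=t$, the outcome $X$ arises from the POVM $\{\Lambda_t^{-1/2}\Lambda_{x,t}\Lambda_t^{-1/2}\}_x$ on the support of $\Lambda_t$. Apply the first inequality of (4.1) for each $t$, and then the second to the joint outcome:
$$
I(X:B|T)-I(X:E|T)\le\tfrac12\big[H(E|XT)-H(B|XT)\big]\le H(A|B)_\rho.
$$
The same holds for $\rho^{\otimes n}$, so (2.5) gives the bound on $K^\to$.

For a channel, purify the ensemble as in the proof of Theorem 1, with amplitudes $\sqrt{p_x}$. Then (4.1) gives
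$$
I(X:B)-I(X:E)\le\tfrac12\sum_xp_x\big[H(\mathcal N^c(\rho^x))-H(\mathcal N(\rho^x))\big].
$$
Each bracket is at most $H(\rho^x)$ by the Araki–Lieb inequality. For $\mathcal N^{\otimes n}$, each bracket is also at most $nQ(\mathcal N^c)$ by (2.5). This proves the other two bounds.

For optimality, take $\mathcal N_M$, its code and $\rho_M$. By (3.4), the three left-hand sides are at least $\log M-3$. On the right we have $H(\rho^m)=\log L$ and $Q(\mathcal N_M^c)\le\log(L+M-1)$, and
$$
H(A|B)=\big[H(E|X)-H(B|X)\big]-\big[I(X:B)-I(X:E)\big]\le\log L-\log M+3.
$$
All three right-hand sides are thus at most $\log M+O(\log\log M)$. ∎

## 5. Application: key agreement with two-way discussion

We now remove the limit on randomness. Alice and Bob start with a PPT state $\rho_{A_0B_0}$, possibly trivial, whose purification is held by Eve. They use a PPT channel $\mathcal N_{A\to B}$ a total of $n\ge0$ times. Before, between and after these uses, they perform finitely many rounds of local instruments and public announcements. Each party then measures an $M$-valued key. Eve's system in (2.3) consists of the purification, the channel environments and the transcript $T$.

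**Theorem 9** (One-shot strong converse for two-way protocols). *Every such protocol satisfies*
$$
F\le\frac{4D^{1/3}}M,\qquad D:=\min\{d_A^{\,n}\operatorname{rank}\rho_{A_0},\ d_B^{\,n}\operatorname{rank}\rho_{B_0}\}.
$$
*For all integers $M\ge k\ge2$, there is such a protocol with $D=k^3$ and $F\ge D^{1/3}/(2M)$.*

*Proof.* First suppose that Alice and Bob only measure POVMs $\{\Lambda_m\}$ and $\{\Pi_m\}$ on a PPT state $\rho$, one of whose marginals has rank at most $D$. By symmetry we may take it to be Alice's. After restricting to its support, $\sum_m\operatorname{Tr}\Lambda_m\le D$.

Put $L:=D^{2/3}$ and $\theta_m:=\operatorname{Tr}[\Lambda_m]/L$. Split each effect at its own threshold:
$$
\Lambda_m^+:=\Lambda_m\{\Lambda_m>\theta_m\},\qquad\Lambda_m^-:=\Lambda_m-\Lambda_m^+.
$$
Then $\operatorname{rank}\Lambda_m^+\le L$ and $0\le\Lambda_m^-\le\theta_m\mathbb 1$. Split $\omega_E^{m,m}=\omega_m^++\omega_m^-$ accordingly. For every state $\tau$, Lemma 4 gives
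$$
\sum_mf(\omega_m^+,\tau)\le L^{1/4}=D^{1/6}.
$$
By (2.1) and the Cauchy–Schwarz inequality,
$$
\sum_mf(\omega_m^-,\tau)\le\sum_m\sqrt{\theta_m\operatorname{Tr}[\rho_B\Pi_m]}\le\sqrt{D/L}=D^{1/6}.
$$
Subadditivity of $f$ now yields
$$
\sum_mf(\omega_E^{m,m},\tau)\le2D^{1/6}.\tag{5.1}
$$

For a general protocol, realize each local instrument as an isometry followed by a projective measurement of the announced register. All other ancillas stay in the laboratory. This does not change the final state of the keys and Eve. Conditioned on a transcript $t$, the joint state of the two laboratories and Eve is pure. Its Alice–Bob marginal is PPT, because every step preserves that property.

Local operators do not increase the Schmidt rank between Alice and the rest, or between Bob and the rest. A channel use multiplies these ranks by at most $d_A$ and $d_B$, respectively. So (5.1) holds for the conditional operators $\omega_t^{m,m}$ of each transcript.

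Let $p_t$ be the distribution of $T$. By monotonicity of $f$ under dephasing, we may take $\tau=\sum_ts_t|t\rangle\langle t|\otimes\tau_t$ in (2.3). Then
$$
\sqrt{MF}=\max_\tau\sum_t\sqrt{p_ts_t}\sum_mf(\omega_t^{m,m},\tau_t)\le2D^{1/6},
$$
which is the upper bound.

For the lower bound, use $\mathcal N_{k,k^2}$ once, with a trivial initial state, so that $D=k^3$. By Theorem 5, its code yields a $k$-valued key with fidelity $k/(2k-1)\ge\frac12$. Regarding this key as $M$-valued multiplies (2.3) by $k/M$. ∎

**Corollary 10** (One third of a secret bit per qubit). *Let $M\ge\mathrm e^{nR}$.*

1. *Every two-way protocol with $n$ uses of a PPT channel and no initial shared state satisfies*
$$
\Delta\ge1-2\,\mathrm e^{-\frac n6\left(3R-\log\min\{d_A,d_B\}\right)}.
$$
2. *Every two-way protocol on $n$ copies of a PPT state $\rho_{AB}$, with no channel, satisfies*
$$
\Delta\ge1-3\,\mathrm e^{-n\frac{1-\alpha}{2(4-3\alpha)}\left(3R-H_\alpha(A)_\rho\right)},\qquad\alpha\in(0,1),
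$$
*and likewise with $B$ in place of $A$.*

*Consequently (1.3) holds. Its constant $1/3$ cannot be lowered, even for $P$ and $K^\to$.*

*Proof.* The first item follows from Theorem 9 and $\Delta\ge1-\sqrt F$.

For the second, we may assume $3R>H_\alpha(A)$. Put
$$
a:=H_\alpha(A)+\frac{3R-H_\alpha(A)}{4-3\alpha},\qquad b:=(1-\alpha)\big(a-H_\alpha(A)\big)=R-\frac a3>0.
$$
The projection $\{\rho_A^{\otimes n}\ge\mathrm e^{-na}\}$ has rank at most $\mathrm e^{na}$. Its complement has probability at most
$$
\mathrm e^{-n(1-\alpha)a}(\operatorname{Tr}\rho_A^\alpha)^n=\mathrm e^{-nb}.
$$
Projecting the purification of $\rho^{\otimes n}$ and normalizing therefore moves it by trace distance at most $\mathrm e^{-nb/2}$. The projected state is still PPT, and on it Theorem 9 gives $\Delta\ge1-2\mathrm e^{-nb/2}$. The triangle inequality proves the claim.

If $3R>H(A)$, the exponent is positive for $\alpha$ close to one. This proves (1.3). Finally, $\mathcal N_M$ and $\rho_M$ have $\log d_A=H(A)=3\log M+O(\log\log M)$. By (3.4), their private rates are at least $\frac13\log d_A-O(\log\log d_A)$. ∎

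## 6. Conclusions

Over PPT channels, too little encoder randomness defeats every code. The threshold for the class is two random bits per private bit, and the one-shot trade-off in fidelity is exactly (1.1). The same trace inequality determines the largest fraction of the smaller system that PPT entanglement can turn into secret key.

Three questions remain. Our examples have $d_B\gg d_A$, so the best constant in (1.3) for $d_A=d_B$ may be below $1/3$. We do not know whether $K^\leftrightarrow(\rho)\le H(A|B)_\rho$ for all PPT states. We also do not claim that the exponent for $\epsilon+d_1$ in Corollary 2 is optimal.

## Appendix A. Auxiliary Proofs

### A.1. Proof of the trace inequality

The proof applies the Cauchy–Schwarz inequality to $\rho^\Gamma$, as in moment criteria for entanglement [18]. It then transposes back and uses the Werner–Holevo map [19].

*Proof of Lemma 3.* We use $\operatorname{Tr}[\rho O]=\operatorname{Tr}[\rho^\Gamma O^\Gamma]$ and
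$$
\big((Y\otimes Z)V(Y'\otimes Z')\big)^\Gamma=(Y'^{\mathsf T}\otimes Z)V^\Gamma(Y^{\mathsf T}\otimes Z').
$$
Let $O_1:=\overline{Y_1}\otimes Z_2$ and $O_2:=\overline{Y_2}\otimes Z_1$. The trace to be bounded equals $\operatorname{Tr}[\rho^\Gamma O_1^\dagger V^\Gamma O_2]$. Put $W:=V^\Gamma(V^\Gamma)^\dagger\ge0$. Since $\rho^\Gamma\ge0$,
$$
\big|\operatorname{Tr}[\rho^\Gamma O_1^\dagger V^\Gamma O_2]\big|^2\le\operatorname{Tr}[\rho^\Gamma O_1^\dagger WO_1]\,\operatorname{Tr}[\rho^\Gamma O_2^\dagger O_2].
$$
The second factor is $\operatorname{Tr}[\rho(Y_2^\dagger Y_2\otimes Z_1^\dagger Z_1)]$. The first is
$$
\operatorname{Tr}\big[(Y_1\otimes Z_2)\rho(Y_1\otimes Z_2)^\dagger\,W^\Gamma\big].\tag{A.1}
$$

On $S$, the map $O\mapsto\operatorname{Tr}[O]\mathbb 1-O^{\mathsf T}$ is completely positive, with Kraus operators $|a\rangle\langle b|-|b\rangle\langle a|$ for $a<b$. Hence $W^\Gamma\le\mathbb 1_S\otimes\operatorname{Tr}_SW$. Writing $V=\sum_{a,b}|a\rangle\langle b|\otimes V_{ab}$, we find
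$$
\operatorname{Tr}_SW=\sum_{a,b}V_{ab}V_{ab}^\dagger=\operatorname{Tr}_S[VV^\dagger].
$$
Since $\rho\ge0$, the quantity (A.1) is at most $\|\operatorname{Tr}_S[VV^\dagger]\|_\infty\operatorname{Tr}[\rho(Y_1^\dagger Y_1\otimes Z_2^\dagger Z_2)]$. ∎

### A.2. Proof of optimality

*Proof of Theorem 5.* Let $c^{-1}:=L^{M-1}(\sqrt L+M-1)$. The map preserves the trace because
$$
\sum_zG_z^\dagger G_z=L^{M-1}\mathbb 1,\qquad\sum_{j\ne k}\sum_zC_{j,k,z}^\dagger C_{j,k,z}=(M-1)L^{M-1}\mathbb 1.
$$

To check the PPT property, let $J$ be the unnormalized Choi matrix and put $e_{j,k,z}:=|j,z_j\rangle\otimes|k,z_{-k}\rangle$. Then
$$
c^{-1}J^\Gamma=\sqrt L\sum_{j,k}\sum_z\zeta^{q_k(z)-q_j(z)}|e_{j,k,z}\rangle\langle e_{k,j,z}|+\sum_{j\ne k}\sum_z|e_{j,k,z}\rangle\langle e_{j,k,z}|.
$$
The terms with $j=k$ are positive. Group the others according to the pair $j<k$ and the entries of $z$ outside positions $j,k$.

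Within a group, write $a=z_j$ and $b=z_k$. The vector $u_a:=e_{j,k,z}$ does not depend on $b$, and $v_b:=e_{k,j,z}$ does not depend on $a$. These $2L$ vectors are orthonormal. Also $q_k(z)-q_j(z)=ab+sb-s'a$, where $s$ and $s'$ are constant within the group. In the basis $(u_a),(v_b)$, the group therefore sums to
$$
\begin{pmatrix}L\mathbb 1&\sqrt L\,\Omega\\ \sqrt L\,\Omega^\dagger&L\mathbb 1\end{pmatrix},\qquad\Omega_{ab}:=\zeta^{ab+sb-s'a}.
$$
This matrix is positive because $\Omega/\sqrt L$ is unitary. Hence $J^\Gamma\ge0$.

For the code, use the dilation in which $E$ has one basis vector for each listed Kraus operator, with $|z\rangle$ labelling $G_z$. The operators $G_z$ preserve the first register, and the operators $C_{j,k,z}$ change it. On input $|m,a\rangle$, the correctly decoded component is therefore
$$
(c\sqrt L)^{1/2}\sum_{z:\,z_m=a}\zeta^{q_m(z)}|m,z_{-m}\rangle_B|z\rangle_E.
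$$
Tracing out $B$ and averaging over $a$ gives
$$
\omega_E^{m,m}=\frac1M\cdot\frac{\sqrt L}{\sqrt L+M-1}\,\tau,\qquad\tau:=L^{-M}\sum_z|z\rangle\langle z|.
$$
This determines $\epsilon$, and (2.3) gives $F=1-\epsilon$.

The bound on $I(X:B)$ follows from Fano's inequality. Eve's state given $m$ has the form $(1-\epsilon)\tau+\epsilon\tau_m$ for some state $\tau_m$. Convexity of the Holevo information in the signal states gives $I(X:E)\le\epsilon\log M$.

Finally, $\mathcal N_{M,L}^c$ has the Kraus operators $\langle k,z_{-k}|_BU$, one for each basis vector of $B$. Such an operator annihilates every input basis vector except the $L$ vectors $|k,a\rangle$ and the $M-1$ vectors $|j,z_j\rangle$ with $j\ne k$. Its rank is thus at most $L+M-1$. So $n$ uses of $\mathcal N_{M,L}^c$ on part of a pure state give a mixture of pure states of Schmidt rank at most $(L+M-1)^n$. Convexity of coherent information in the bipartite state yields $Q(\mathcal N_{M,L}^c)\le\log(L+M-1)$. ∎

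### A.3. Proof of the entropy inequality

*Proof of Theorem 7.* Factor the POVM as $\Lambda_x=Y_x^\dagger Y_x$ with $Y_x:A\to S$, and let
$$
\omega_{XSB}:=\sum_x|x\rangle\langle x|\otimes Y_x\rho Y_x^\dagger.
$$
Given $x$, the state of $SBE$ is pure, so $H(E|X)-H(B|X)=H(S|XB)_\omega$. We must show that
$$
H(S|XB)_\omega\le2H(A|B)_\rho.\tag{A.2}
$$
We do so by bounding one trace from below and from above on many copies. All entropies below refer to a single copy.

Fix $\delta>0$ and $n$. From now on $x,y$ are strings of length $n$, and $Y_x$ is the corresponding tensor product. Put
$$
\rho_{xy}:=Y_x\rho^{\otimes n}Y_y^\dagger,\qquad\hat\rho:=\sum_{x,y}|x\rangle\langle y|\otimes\rho_{xy},\qquad\beta_x:=\operatorname{Tr}_{S^n}\rho_{xx}.
$$
The state $\hat\rho$ is an isometric image of $\rho^{\otimes n}$, and its block-diagonal part is $\omega^{\otimes n}$. Define the projections
$$
\begin{aligned}
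\Theta&:=\{\hat\rho\ge\mathrm e^{-n(H(AB)+\delta)}\},&Q_x&:=\{\rho_{xx}\le\lambda\},\\
\Xi&:=\{\rho_B^{\otimes n}\le\mathrm e^{-n(H(B)-\delta)}\},&P_x&:=\{\mathrm e^{-n(H(XB)+\delta)}\le\beta_x\le\mu\},
\end{aligned}
$$
where $\lambda:=\mathrm e^{-n(H(XSB)-\delta)}$ and $\mu:=\mathrm e^{-n(H(XB)-\delta)}$. Set
$$
N:=\sum_x|x\rangle\langle x|\otimes\Xi P_xQ_x,\qquad\Sigma:=\operatorname{Tr}[\hat\rho N\hat\rho N^\dagger].
$$

*Lower bound.* By the law of large numbers, each of the projections $\Theta$, $\Xi$, $\bigoplus_xP_x$ and $\bigoplus_xQ_x$ has expectation $1-o(1)$ in $\hat\rho$. Each therefore moves a purification of $\hat\rho$ by $o(1)$ in norm, and so does their product. Thus $\operatorname{Tr}[\hat\rho\,\Theta N]\to1$. Since $\Theta$ commutes with $\hat\rho$, the Cauchy–Schwarz inequality gives
$$
\Sigma=\|\hat\rho^{1/2}N\hat\rho^{1/2}\|_2^2\ge\frac{|\operatorname{Tr}[\hat\rho\,\Theta N]|^2}{\operatorname{Tr}\Theta}\ge(1-o(1))\,\mathrm e^{-n(H(AB)+\delta)}.\tag{A.3}
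$$

*Upper bound.* Let $Z_x:=P_x\Xi$, which acts on $B^n$, and let $V_{xy}:=P_xQ_x\rho_{xy}Q_y$. Expanding in blocks,
$$
\Sigma=\sum_{x,y}\operatorname{Tr}\big[(Y_y\otimes Z_y)\rho^{\otimes n}(Y_x\otimes Z_x)^\dagger V_{xy}\big].
$$
The positive operator $(\rho^{\otimes n})^{1/2}Y_y^\dagger Q_yY_y(\rho^{\otimes n})^{1/2}$ has norm $\|Q_y\rho_{yy}Q_y\|_\infty\le\lambda$. Hence $\rho_{xy}Q_y\rho_{yx}\le\lambda\rho_{xx}$. Using $Q_x\rho_{xx}Q_x\le\rho_{xx}$, we get
$$
\operatorname{Tr}_{S^n}[V_{xy}V_{xy}^\dagger]\le\lambda P_x\beta_xP_x\le\lambda\mu\,\mathbb 1.
$$
Put $w_{xy}:=\operatorname{Tr}[\beta_x\,\Xi P_y\Xi]$. Lemma 3, applied to the PPT state $\rho^{\otimes n}$, gives
$$
\Sigma\le\sqrt{\lambda\mu}\sum_{x,y}\sqrt{w_{xy}w_{yx}}\le\sqrt{\lambda\mu}\sum_{x,y}w_{xy}\le\sqrt{\lambda\mu}\;\mathrm e^{n(H(XB)-H(B)+2\delta)}.\tag{A.4}
$$
The last step uses $P_y\le\mathrm e^{n(H(XB)+\delta)}\beta_y$, the identity $\sum_y\beta_y=\rho_B^{\otimes n}$, and the definition of $\Xi$.

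Comparing (A.3) with (A.4) as $n\to\infty$ yields
$$
\tfrac12\big[H(XSB)-H(XB)\big]\le H(AB)-H(B)+4\delta.
$$
Letting $\delta\to0$ proves (A.2). ∎
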